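\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{\bf Sharp bounds for the effect of hazard ratios on transition probabilities in nonhomogeneous Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far apart the probabilities of a particular transition can be in two nonhomogeneous Markov processes whose hazard ratios are all close to one. Consider a model with recovery that has $q$ states, one of which is death, and at most $N$ expected transitions per subject. We show that, as $N\to\infty$, the worst case is that of an ordinary survival model in which the log hazard ratio has been multiplied by $(\log N)^{q-2}/(q-2)!$. The constant is exact, and we find the whole limiting set of attainable pairs of probabilities. Every such pair can be produced by a constant hazard ratio on a single transition. The exact constant is also found for models with recovery and no absorbing state. For an arbitrary transition diagram, the power of $\log N$ is read off from the communicating classes. The upper bounds extend to non-Markov processes and to informative censoring. They rest on a sharp inequality for increasing sequences of convex polygons.
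\end{abstract}

\section{Introduction}

A treatment effect in a multi-state model can be reported on two scales. Hazard ratios compare transition intensities, and they are the parameters of the usual regression models \citep{ABGK}. Transition probabilities describe where a patient will be at a later time. In the survival model the first scale controls the second. If the hazard ratio between two groups stays in $[e^{-c},e^{c}]$, then their survival probabilities satisfy
\begin{equation}\label{surv}
\theta_1^{\,\exp(c)}\le\theta_2\le\theta_1^{\,\exp(-c)},
\end{equation}
whatever the baseline hazard is.

With more states the two scales can disagree, as is familiar from competing risks \citep{Gray}. For this reason \citet{Bak} developed linear, $L^2$-norm-based and Kolmogorov--Smirnov-type tests that compare one transition probability $P_{hj}$ directly, by means of the estimator of \citet{AJ}. This motivation raises a quantitative question. What replaces \eqref{surv} in a multi-state model? In other words, how large a difference can these tests be looking at when every hazard ratio is close to one?

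Several lines of work bear on the question. For a homogeneous chain, small relative errors in the rates cause small relative errors in the stationary distribution, with a factor depending only on the number of states \citep{OC}. Perturbation bounds for nonhomogeneous chains are also available \citep{ZK}, but they depend on ergodicity constants, which a nonparametric model does not control. \citet{Cover} showed that a time-varying system with a few states can, given enough time, tell apart two nearly identical coins. The closest results are the quantitative forms of this phenomenon for read-once branching programs. After work of \citet{BV}, \citet{Stein} showed that a program with $q$ states and $n$ steps can amplify a small bias by a factor of order $(\log n)^{q-2}$ and no more. \citet[Theorem 1.5]{SVW} proved the corresponding bound for the sum of the absolute first-order Fourier coefficients, and \citet{BGZ} treated growing $q$. However, these results give orders of magnitude, whereas an analogue of \eqref{surv} requires the exact constant. They also allow every transition, and they count all time steps instead of the transitions that a subject makes.

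This paper answers the question in terms of a bound $N$ on the expected number of transitions per subject. For models with recovery and death, we show that \eqref{surv} again describes the attainable probabilities exactly as $N\to\infty$, once the log hazard ratio is multiplied by $(\log N)^{q-2}/(q-2)!$. This yields the largest possible population values of the three statistics of \citet{Bak}. We also find the exact first-order constant for models with recovery and no absorbing state, and the exact order of magnitude for every transition diagram.

The exponent $q-2$ and the idea of nesting rare events are due to the work on branching programs. To our knowledge, the exact constants, the attainable set, the dependence on the expected number of transitions and the classification of diagrams are new. The upper bound also uses a different method. In place of random restrictions, we follow the convex potential of a martingale, as in \citet{CW}. Here the potential is a polygon with few edges, and we bound the area swept by its short edges in terms of the motion of its long edges. At leading order this comparison loses nothing.

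Section 2 introduces the notation and states the results. Section 3 illustrates them in the illness-death model with recovery. Section 4 contains some closing remarks, and all proofs are in the Appendix.

\section{Bounds for a particular transition probability}

\subsection{Sensitivity of transition probabilities}

Let $\mathcal I=\{1,\ldots,q\}$ be the state space, and fix a \emph{diagram}, that is, a set of permitted direct transitions $l\to m$. We consider Markov processes $X$ on $[0,\tau]$ with $X(0)=h$ and with arbitrary integrable intensities $a_{lm}(t)\ge0$ on the permitted transitions. Write $P_{lm}(s,t)$ for the transition probabilities and $\nu$ for the expected number of transitions in $[0,\tau]$. The probability of interest is $\theta=P_{hj}(0,\tau)$.

Suppose that the intensities are multiplied by hazard ratios $\exp\{\eps\beta_{lm}(t)\}$, where the $\beta_{lm}$ are measurable and $|\beta_{lm}|\le1$. Put $g_l(t)=P_{lj}(t,\tau)$. By the Duhamel equation \citep{GJ}, the derivative of $P_{hj}(0,\tau)$ at $\eps=0$ is
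\[
\sum_{l\ne m}\int_0^\tau P_{hl}(0,t)\,a_{lm}(t)\,\beta_{lm}(t)\,[g_m(t)-g_l(t)]\,dt .
\]
Its largest value over all $\beta$ is the \emph{sensitivity}
\begin{equation}\label{sens}
S_{hj}=E\sum_{0<t\le\tau}\big|g_{X(t)}(t)-g_{X(t-)}(t)\big| .
\end{equation}
For the given diagram, define
\[
S^*(N,\theta)=\sup\{S_{hj}:\nu\le N,\ P_{hj}(0,\tau)=\theta\},\qquad S^*(N)=\sup_\theta S^*(N,\theta).
\]

\begin{remark}
The process $g_{X(t)}(t)$ is a martingale with terminal variance $\theta(1-\theta)$. The Cauchy--Schwarz inequality therefore gives $S_{hj}\le\{\nu\theta(1-\theta)\}^{1/2}$. For general bounded martingales, the square root of the number of steps is the correct order of the maximal variation \citep{MZ}. The results below exploit the fact that our martingale has at most $q$ possible values at each time.
\end{remark}

\subsection{Models with recovery}

Call a transition $l\to m$ \emph{two-way} if both $l\to m$ and $m\to l$ are permitted. Let $q\ge3$. We consider two kinds of diagram.
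\begin{itemize}
\item[\textbf{M1.}] State $q$ is absorbing and accessible. The states $1,\ldots,q-1$, which include $h$ and $j$, are connected by two-way transitions.
\item[\textbf{M2.}] All $q$ states are connected by two-way transitions.
\end{itemize}
Further one-way transitions are allowed in both cases. Condition M1 covers the illness-death model with recovery, and models in which patients move up and down a scale of severity until death. Define
\[
\lambda_N=\frac{(\log N)^{q-2}}{(q-2)!},\qquad
\psi(\theta)=\bar\theta\log\frac{e}{2\bar\theta},\quad\text{where }\bar\theta=\min(\theta,1-\theta).
\]
Theorem 1 gives the largest first-order effect of a hazard ratio.

\begin{thm}
For every $\theta\in(0,1)$,
\[
\lim_{N\to\infty}\frac{S^*(N,\theta)}{\lambda_N}=
\begin{cases}
\theta\log(1/\theta)&\text{under M1},\\
\psi(\theta)&\text{under M2}.
\end{cases}
\]
In both cases the upper bound holds with an additive $o(1)$ term that is uniform in $\theta$.
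\end{thm}

Under M1 the first-order bound can be integrated without loss. Call two processes an \emph{$(N,\eps)$-pair} if both have $\nu\le N$ and their intensities satisfy $e^{-\eps}a^{(1)}_{lm}\le a^{(2)}_{lm}\le e^{\eps}a^{(1)}_{lm}$ for all $l\ne m$.

\begin{thm}
Suppose that M1 holds, that $\eps_N\ge0$, and that $\eps_N\lambda_N\to c<\infty$. A point $(\theta_1,\theta_2)\in[0,1]^2$ is a limit of
\[
\big(P^{(1)}_{hj}(0,\tau),\,P^{(2)}_{hj}(0,\tau)\big)
\]
along a sequence of $(N,\eps_N)$-pairs if and only if it satisfies \eqref{surv}. Every such point is a limit along pairs that differ only by a constant hazard ratio on a single transition.
\end{thm}

\begin{remark}
In the worst case, therefore, a hazard ratio $\Gamma$ near one acts like the hazard ratio $\Gamma^{\lambda_N}$ in a survival model. The same proof gives Theorem 2 for the overall survival probability $1-P_{hq}(0,\tau)$.
\end{remark}

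For a continuous weight $W\ge0$, let $D_{hj}(t)=W(t)[P^{(1)}_{hj}(0,t)-P^{(2)}_{hj}(0,t)]$. The linear, $L^2$-norm-based and Kolmogorov--Smirnov-type statistics of \citet{Bak} estimate $\int_0^\tau D_{hj}$, $\|D_{hj}\|_2$ and $\|D_{hj}\|_\infty$, respectively.

\begin{corollary}
Under the conditions of Theorem 2, the suprema of $|\int_0^\tau D_{hj}|$, $\|D_{hj}\|_2$ and $\|D_{hj}\|_\infty$ over all $(N,\eps_N)$-pairs converge to $\delta(c)\|W\|_1$, $\delta(c)\|W\|_2$ and $\delta(c)\|W\|_\infty$, where $\delta(0)=0$ and
\[
\delta(c)=(1-e^{-c})\exp\{-c/(e^c-1)\},\qquad c>0.
\]
\end{corollary}

\subsection{General transition diagrams}

Now take any diagram in which $j$ is accessible from $h$. Call a communicating class $\cC$ \emph{relevant} if it is accessible from $h$ and $j$ is accessible from it. Put $\kappa(\cC)=|\cC|-1$ if $\cC$ can be left, and $\kappa(\cC)=\max(|\cC|-2,0)$ otherwise. Let $\kappa$ be the maximum of $\kappa(\cC)$ over the relevant classes.

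\begin{thm}
If $\kappa=0$, then $S^*(N)$ is bounded. If $\kappa\ge1$, there are positive constants $C_1$ and $C_2$, depending only on the diagram, such that for all large $N$
\[
C_1(\log N)^\kappa\le S^*(N)\le C_2(\log N)^\kappa .
\]
The lower bound is achieved by a constant hazard ratio on a single transition.
\end{thm}

\begin{remark}
Successive classes do not compound, since only the largest $\kappa(\cC)$ matters. A bound on the sensitivity that is free of the baseline intensities exists exactly when every relevant class is a single state, except possibly for one closed class of two states.
\end{remark}

\subsection{Extensions to more complex settings}

The upper bounds remain useful when the hazard ratios are random. Let $a_{lm}$ be Markov intensities, and put $\Lambda=\int_0^\tau\max_l\sum_{m\ne l}a_{lm}(t)\,dt$. Let $\tilde X$ be a jump process with $\tilde X(0)=h$ that satisfies the following condition.
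\begin{itemize}
\item[\textbf{E.}] With respect to some filtration, the transitions $l\to m$ of $\tilde X$ have intensities $I(\tilde X(t-)=l)\,a_{lm}(t)\exp\{\eps\beta_{lm}(t)\}$, where $\eps\ge0$ and the $\beta_{lm}$ are predictable processes with $|\beta_{lm}|\le1$.
\end{itemize}

\begin{thm}
Under condition E, $\Pr(\tilde X(\tau)=j)$ lies between the values of $P_{hj}(0,\tau)$ for two Markov processes, each of which forms an $(e^\eps\Lambda,\eps)$-pair with the baseline process. Moreover,
\[
\big|\Pr(\tilde X(\tau)=j)-P_{hj}(0,\tau)\big|\le\eps\,S^*(e^\eps\Lambda).
\]
\end{thm}

The first assertion is a standard dynamic programming comparison, familiar from the theory of imprecise Markov chains \citep{KDS}. Its role is to make Theorems 1--3 applicable.

\subsubsection{Non-Markov processes}

Condition E holds when a frailty, the sojourn time or any other feature of the history changes the intensities by a factor of at most $e^{\pm\eps}$. For $\eps\le1$, the error of the Markov calculation is then $O(\eps\{\log(2+\Lambda)\}^\kappa)$.

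\subsubsection{Informative censoring}

Suppose that subjects follow the intensities $a_{lm}$ while under observation, and that their intensities change by a factor of at most $e^{\pm\eps}$ after censoring. The Aalen--Johansen estimator then targets $P_{hj}(0,\tau)$, while the true probability is $\Pr(\tilde X(\tau)=j)$. Theorem 4 bounds the discrepancy for any censoring mechanism of this kind.

\section{Numerical illustration}

The extremal process for $q=3$ has a simple description. Consider the illness-death model with recovery, with states 1 (healthy), 2 (ill) and 3 (dead). Time is divided into $n$ episodes. In each episode the healthy subjects fall ill, then recover with integrated intensity $\Gamma\log n$, and those who are still ill die. The first and last steps are limits of large intensities. Thus
\[
P_{11}(0,\tau)=(1-n^{-\Gamma})^n .
\]
Table~\ref{tab} evaluates this formula with $\Gamma=1$ in group 1 and $\Gamma=0.9$ in group 2. The last column is the hazard ratio that would produce the same two probabilities in a survival model. It grows like $n^{0.1}$, although the only actual hazard ratio stays at $0.9$.

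\begin{table}[ht]
\centering
\caption{Effect of a 10\% reduction in the recovery intensity.}\label{tab}
\begin{tabular}{rcccc}
\hline
$n$ & $\nu$ in group 1 & $\theta_1$ & $\theta_2$ & $\log\theta_2/\log\theta_1$\\
\hline
10 & 13 & 0.349 & 0.260 & 1.28\\
100 & 127 & 0.366 & 0.202 & 1.59\\
1000 & 1265 & 0.368 & 0.136 & 2.00\\
\hline
\end{tabular}
\end{table}

By contrast, the illness-death model without recovery, which \citet{Bak} used in simulations, has $\kappa=0$ and $\nu\le2$. There Remark 1 gives $S_{hj}\le2^{-1/2}$ for all baseline intensities.

\section{Concluding remarks}

We have quantified how far the comparison of a transition probability can depart from the comparison of intensities. In progressive models, small hazard ratios always have small effects. In models with recovery and death they can be amplified without bound, and the worst case is described by the survival inequality \eqref{surv} with the factor $(\log N)^{q-2}/(q-2)!$. Equivalence margins for hazard ratios therefore do not translate into margins for transition probabilities unless the number of transitions is taken into account.

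The results concern the worst case, with $q$ fixed and $N\to\infty$. The extremal processes are strongly nonhomogeneous, and we have not estimated the $o(1)$ terms. For diagrams other than those in M1 and M2 we have determined the exponent but not the constant.

\begin{thebibliography}{99}
\bibitem[Aalen and Johansen(1978)]{AJ} Aalen, O. O. and S. Johansen (1978). An empirical transition matrix for non-homogeneous Markov chains based on censored observations. \emph{Scandinavian Journal of Statistics} 5, 141--150.
\bibitem[Andersen et~al.(1993)]{ABGK} Andersen, P. K., \O. Borgan, R. D. Gill, and N. Keiding (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\bibitem[Bakoyannis(2019)]{Bak} Bakoyannis, G. (2019). Nonparametric tests for transition probabilities in nonhomogeneous Markov processes. arXiv:1904.03517.
\bibitem[Braverman et~al.(2021)]{BGZ} Braverman, M., S. Garg, and O. Zamir (2021). Tight space complexity of the coin problem. In \emph{Proceedings of FOCS 2021}.
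\bibitem[Brody and Verbin(2010)]{BV} Brody, J. and E. Verbin (2010). The coin problem and pseudorandomness for branching programs. In \emph{Proceedings of FOCS 2010}.
\bibitem[Chacon and Walsh(1976)]{CW} Chacon, R. V. and J. B. Walsh (1976). One-dimensional potential embedding. In \emph{S\'eminaire de Probabilit\'es X}, 19--23. Springer.
\bibitem[Cover(1969)]{Cover} Cover, T. M. (1969). Hypothesis testing with finite statistics. \emph{Annals of Mathematical Statistics} 40, 828--835.
\bibitem[East et~al.(2019)]{EGM} East, J., M. Gadouleau, and J. D. Mitchell (2019). Structural aspects of semigroups based on digraphs. \emph{Algebraic Combinatorics} 2, 711--733.
\bibitem[Gill and Johansen(1990)]{GJ} Gill, R. D. and S. Johansen (1990). A survey of product-integration with a view toward application in survival analysis. \emph{Annals of Statistics} 18, 1501--1555.
\bibitem[Gray(1988)]{Gray} Gray, R. J. (1988). A class of $K$-sample tests for comparing the cumulative incidence of a competing risk. \emph{Annals of Statistics} 16, 1141--1154.
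\bibitem[Krak et~al.(2017)]{KDS} Krak, T., J. De Bock, and A. Siebes (2017). Imprecise continuous-time Markov chains. \emph{International Journal of Approximate Reasoning} 88, 452--528.
\bibitem[Mertens and Zamir(1977)]{MZ} Mertens, J.-F. and S. Zamir (1977). The maximal variation of a bounded martingale. \emph{Israel Journal of Mathematics} 27, 252--276.
\bibitem[O'Cinneide(1993)]{OC} O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. \emph{Numerische Mathematik} 65, 109--120.
\bibitem[Steinberger(2013)]{Stein} Steinberger, J. (2013). The distinguishability of product distributions by read-once branching programs. In \emph{Proceedings of CCC 2013}.
\bibitem[Steinke et~al.(2014)]{SVW} Steinke, T., S. Vadhan, and A. Wan (2014). Pseudorandomness and Fourier growth bounds for width 3 branching programs. arXiv:1405.7028.
\bibitem[Zeifman and Korolev(2014)]{ZK} Zeifman, A. I. and V. Yu. Korolev (2014). On perturbation bounds for continuous-time Markov chains. \emph{Statistics \& Probability Letters} 88, 66--72.
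\end{thebibliography}

\appendix
\section{Proofs}

Section A.1 proves the geometric inequality, Section A.2 applies it to Markov processes, and Section A.3 constructs the extremal processes. The theorems are then proved in order.

\subsection{Increasing sequences of convex polygons}

Fix an integer $k\ge1$ and $\theta\in(0,1)$. Constants in this section may depend on $k$ but never on $\theta$.

A \emph{polygon} is a convex piecewise linear function $U$ on $\mathbb R$ with at most $k+1$ kinks, all in $[0,1]$, whose leftmost and rightmost pieces lie on the \emph{outer lines}
\[
\theta-\alpha y\quad\text{and}\quad w(1-y),\qquad 0\le w\le\theta\le\alpha\le1 .
\]
All its slopes lie in $[-1,0]$. An \emph{edge} is the interval between two consecutive kinks, and its \emph{line} is the affine function that agrees with $U$ there. From now on, functions are compared and integrated on $[0,1]$ only.

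A \emph{chain} is a finite sequence of polygons $U_0\le U_1\le\cdots\le U_n$, with $U_0(y)=(\theta-y)_+$, along which $\alpha$ is nonincreasing and $w$ is nondecreasing. We use three types of chain, each with its own constant $B$:
\begin{itemize}
\item \emph{closed} chains have $\alpha\equiv1$ and $w\equiv0$, and $B=0$;
\item \emph{one-sided} chains have $w\equiv0$, and $B=\theta\log(1/\theta)$;
\item \emph{general} chains are unrestricted, and $B=1$.
\end{itemize}
The \emph{gain} of an edge $J$ of $U_i$ is
\[
\gamma_i(J)=\frac2{|J|}\int_J(U_i-U_{i-1}).
\]
Passing to a subchain, always keeping $U_0$, cannot decrease the gains of the polygons that remain. We may therefore split a chain into subchains and bound each one separately.

Fix the type. Let $\cL_p(r)$ be the supremum of the total gain of the edges longer than $r$, over all chains in which each polygon has at most $p$ such edges. Thus $\cL_0=0$, and $\cL_p(r)=0$ for $r\ge1$. Put $\bar\cL_p(r)=\sup_{R\ge r}\cL_p(R)$.

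\begin{prop}\label{geo}
Let $1\le p\le k$ and $L=\log(1/r)$. As $r\to0$, uniformly in $\theta$,
\[
\cL_p(r)\le
\begin{cases}
\{B+o(1)\}\,L^p/p!&\text{for one-sided and general chains},\\
\{\psi(\theta)+o(1)\}\,L^{p-1}/(p-1)!&\text{for closed chains}.
\end{cases}
\]
\end{prop}

The proof needs three lemmas. Given a chain and a scale $R$, let $V_i$ be the maximum of the outer lines of $U_i$ and the lines of its edges longer than $R$. Let $E_i$ be the union of the other edges. Then $V_i\le U_i$, with equality off $E_i$, and $|E_i|\le kR$. Put
\[
\Delta_i=\max_{[0,1]}(V_i-V_{i-1}),
\]
which is nonnegative because $V_i(0)=\theta$ for all $i$. We shall use repeatedly that the maximum of a nonnegative concave function on an interval is at most twice its mean.

\begin{lemma}\label{long}
Let $M\ge8k$. If each polygon has at most $p$ edges longer than $R$, and none with length in $(R,MR]$, then
\[
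\sum_i\Delta_i\le B+(1-4k/M)^{-1}\cL_p(R).
\]
\end{lemma}

\begin{proof}
Let $\Delta_i$ be attained at $y^*$, and let $\ell$ be one of the lines defining $V_i$ that attains $V_i(y^*)$.

Suppose first that $\ell$ is the line of an edge $J$, so that $|J|>MR$. Let $\tilde J$ be the convex hull of $J$ and $y^*$. The function $f=\ell-V_{i-1}$ is concave and nonnegative on $\tilde J$, with maximum $\Delta_i$. Hence $\int_{\tilde J}f\ge\Delta_i|J|/2$. On $\tilde J\setminus J$ we have $V_i=\ell<U_i$, so this set lies in $E_i$. On $J\setminus E_{i-1}$ we have $f=U_i-U_{i-1}$. It follows that
\[
\int_J(U_i-U_{i-1})\ge\Delta_i\,(|J|/2-2kR),
\]
and so $\gamma_i(J)\ge(1-4k/M)\Delta_i$.

If $\ell$ is the left outer line, then $V_{i-1}(y)\ge(\theta-\alpha_{i-1}y)_+$ gives
\[
\Delta_i\le\theta(1-\alpha_i/\alpha_{i-1})\le\theta\log(\alpha_{i-1}/\alpha_i).
\]
If $\ell$ is the right outer line, then $V_{i-1}(y)\ge\max\{\theta-y,w_{i-1}(1-y)\}$ gives
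\[
\Delta_i\le(1-\theta)\frac{w_i-w_{i-1}}{1-w_{i-1}}\le(1-\theta)\log\frac{1-w_{i-1}}{1-w_i}.
\]
These two bounds telescope, and for each type their total is at most $B$.
\end{proof}

\begin{lemma}\label{crude}
Let $K>1$. If each polygon has at most $p$ edges longer than $K\rho$, then the total gain of the edges with length in $(\rho,K\rho]$ is at most $C_K\{\rho+B+\bar\cL_p(\rho)\}$.
\end{lemma}

\begin{proof}
A polygon has at most $k$ edges. So for at least one of the scales $R=(8k)^sK\rho$, $0\le s\le k$, it has no edge with length in $(R,8kR]$. Split the chain accordingly into $k+1$ subchains, and consider one of them with its scale $R$. Then
\begin{align*}
\int_{E_i}(U_i-U_{i-1})&\le\int_{E_i\cup E_{i-1}}(U_i-U_{i-1})\\
&\le\int(U_i-V_i)-\int(U_{i-1}-V_{i-1})+2kR\Delta_i .
\end{align*}
The function $U_n-V_n$ is 1-Lipschitz and vanishes at the ends of each component of $E_n$, so its integral is at most $(kR)^2$. Sum over $i$, apply Lemma~\ref{long} with $M=8k$, and multiply by $2/\rho$.
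\end{proof}

Apply Lemma~\ref{crude} to the windows $(\rho,2\rho]$ with $\rho=2^sr<1$, $s\ge0$. If a polygon has at most $p$ edges longer than $r$ and one of them is in this window, then at most $p-1$ are longer than $2\rho$. Hence, for $r<1$,
\[
\cL_p(r)\le C\big[1+\{B+\bar\cL_{p-1}(r)\}\log(2/r)\big].
\]
By induction, for $p\ge1$,
\begin{equation}\label{order}
\bar\cL_p(r)=O(L^p),\qquad\text{and}\qquad\bar\cL_p(r)=O(L^{p-1})\ \text{ for closed chains}.
\end{equation}
The next lemma supplies the exact constant.

\begin{lemma}\label{sharp}
Let $K>1$, $R=K\rho$, $H=2+\log(2K)$ and $0<\eta<1/(4H)$. Suppose that each $U_i$, $i\ge1$, has exactly one edge $J_i$ with length in $(\rho,R]$, and that its edges of length at most $\rho$ have total length at most $\eta\rho$. Then
\begin{equation}\label{window}
\sum_i\gamma_i(J_i)\le2\sum_i\Delta_i+\frac{1+\eta}{1-4\eta H}\Big\{2RH+(1+4\eta)H\sum_i\Delta_i\Big\}.
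\end{equation}
If $V_i=U_0$ for all $i$, then also $\sum_i\gamma_i(J_i)\le(1+\eta)\psi(\theta)/(1-4\eta H)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a potential.} A \emph{tent} is a nonnegative function whose graph forms a triangle over an interval, called its base, and which vanishes elsewhere. We include the zero function. For a tent $T$ of height $z$ and base length $d$, put
\[
\Psi(T)=z\chi(d),\qquad
\chi(d)=\begin{cases}d/\rho,&d\le\rho,\\1+\log(d/\rho),&d>\rho.\end{cases}
\]
The function $\chi$ is increasing and concave, and $\chi'(d)\le1/d$, with equality for $d>\rho$. In particular $\Psi$ is monotone. If $T'\le T$ is a tent with parameters $z',d'$, and $d>\rho$, then
\begin{equation}\label{grow}
\frac2d\int(T-T')=(z-z')+z'\Big(1-\frac{d'}d\Big)\le\Psi(T)-\Psi(T').
\end{equation}
For $0\le x<z$, the tent $(T-x)_+$ has parameters $\mu z,\mu d$, where $\mu=1-x/z$. So, if $d\le2R$,
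\begin{equation}\label{shrink}
\Psi(T)-\Psi((T-x)_+)\le(1-\mu)z\chi(d)+\mu z\log(1/\mu)\le Hx .
\end{equation}
The final bound also holds for $x\ge z$.

\emph{Step 2: comparing successive tents.} Let $\ell_i$ be the line of $J_i$ and put $T_i=(\ell_i-V_i)_+$. The set $\{T_i>0\}$ is an interval inside one component of $E_i$. On that component $V_i$ is the maximum of the two neighbouring lines. Thus $T_i$ is a tent, and its base length satisfies $|J_i|\le d_i\le(1+\eta)|J_i|$.

For $i\ge2$ define
\[
f_i=\ell_{i-1}-\max(\ell_i,V_i),\qquad b_i=\max_{[0,1]}(f_i)_+,\qquad T_i'=(\ell_{i-1}-b_i-V_i)_+ .
\]
Also set $T_0=T_1'=0$ and $b_1=0$. Then
\begin{equation}\label{nest}
(T_{i-1}-b_i-\Delta_i)_+\le T_i'\le T_i .
\end{equation}
Since $V_i$ has a single kink on the base of $T_i$, the function $T_i'$ is a tent too. Put $G_i=(2/d_i)\int(T_i-T_i')$. The difference $T_i-T_i'$ is concave on the base of $T_i$, so it is everywhere at most $G_i$. On $J_i$ we have $U_i-U_{i-1}\le T_i-T_i'+\Delta_i$, which gives
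\begin{equation}\label{gain}
\gamma_i(J_i)\le(1+\eta)G_i+2\Delta_i .
\end{equation}

We claim that $b_i\le4\eta(G_i+\Delta_i)$. Suppose that $b_i=f_i(y^*)>0$. Since $\ell_{i-1}\le U_i$, the concave function $f_i$ can be positive only on the edges of $U_i$ of length at most $\rho$. So $\{f_i>0\}$ is an interval of length at most $\eta\rho$. Choose $y\in J_{i-1}$ with $|y-y^*|\ge\rho/2$. By concavity,
\[
-f_i(y)\ge b_i\Big(\frac1{2\eta}-1\Big)\ge\frac{b_i}{4\eta}.
\]
On the other hand, $V_i(y)\le V_{i-1}(y)+\Delta_i\le\ell_{i-1}(y)+\Delta_i$, and therefore
\[
-f_i(y)=(T_i-T_i')(y)+\max\{-b_i,\,V_i(y)-\ell_{i-1}(y)\}\le G_i+\Delta_i .
\]
This proves the claim.

Combining the claim with \eqref{grow}--\eqref{nest} gives
\[
G_i\le\Psi(T_i)-\Psi(T_{i-1})+H\{\Delta_i+4\eta(G_i+\Delta_i)\}.
\]
Consequently
\begin{equation}\label{tele}
(1-4\eta H)\sum_iG_i\le\Psi(T_n)+(1+4\eta)H\sum_i\Delta_i .
\end{equation}
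As $T_n$ is 1-Lipschitz, $\Psi(T_n)\le2RH$. Together with \eqref{gain}, this proves \eqref{window}.

\emph{Step 3: the case $V_i=U_0$.} Now $\Delta_i=0$. Every nonzero tent that occurs has a base $[\theta-u,\theta+v]\subset[0,1]$, height $uv/(u+v)$ and area $uv/2$. Put $\Phi=(u+v)\,\psi(u/(u+v))$, with $\Phi=0$ for the zero tent. For $u\le v$,
\[
\frac{\partial\Phi}{\partial v}=\frac u{u+v},\qquad
\frac{\partial\Phi}{\partial u}=\log\frac{u+v}{2u}+\frac u{u+v}\ge\frac v{u+v}.
\]
By symmetry, $d\Phi\ge d(uv)/(u+v)$ along every path on which $u$ and $v$ increase. Hence $\Phi$ satisfies \eqref{grow}, and $\Phi\le\psi(\theta)$.

The minimum $\min(\Psi,\Phi)$ then satisfies \eqref{grow} as well. It also satisfies \eqref{shrink}, because it equals $z\min\{\chi(d),\Phi/z\}$ and $\Phi/z$ is unchanged when a tent is lowered. So \eqref{tele} holds with $\min(\Psi,\Phi)$ in place of $\Psi$, and the last assertion follows.
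\end{proof}

\begin{proof}[Proof of Proposition~\ref{geo}]
First take closed chains and $p=1$. Fix $\rho<1$. By Lemma~\ref{crude} with $p=0$, applied to dyadic windows, the edges with length in $(r,\rho]$ gain at most $C\rho$ in total. To the polygons with an edge longer than $\rho$, apply the last assertion of Lemma~\ref{sharp} with $R=1$ and $\eta=kr/\rho$. Letting $r\to0$ and then $\rho\to0$ gives $\cL_1(r)\le\psi(\theta)+o(1)$.

The remaining cases follow by induction on $p$. Let $e_p=p-1$ for closed chains and $e_p=p$ otherwise, so that now $e_p\ge1$. Fix $K>1$ and $M\ge8k$. Choose $\eta$ so small that the right side of \eqref{window} is at most $(\log K+5)(2R+\sum_i\Delta_i)$. Consider a chain whose polygons have at most $p$ edges longer than $r$, and put $\rho_0=kr/\eta$.

By Lemma~\ref{crude} and \eqref{order}, the edges with length in $(r,\rho_0]$ gain $O(1+\bar\cL_{p-1}(r))=O(L^{e_p-1})$. Cover the remaining lengths by the windows $(\rho,K\rho]$ with $\rho=K^s\rho_0<1$, $s\ge0$. The polygons with an edge in a given window are of two kinds.

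A polygon of the first kind has at most $p-2$ edges longer than $MK\rho$, which requires $p\ge2$. By Lemma~\ref{crude} with ratio $MK$, these polygons gain $O(\rho+B+\bar\cL_{p-2}(r))$ in the window. By \eqref{order}, the sum over all windows is $O(L^{e_p-1})$.

A polygon of the second kind has exactly $p-1$ edges longer than $MK\rho$ and one edge in the window. All its other edges have length at most $r$, so their total length is at most $\eta\rho$. Lemmas~\ref{long} and~\ref{sharp} apply to these polygons with $R=K\rho$. Altogether,
\[
\cL_p(r)\le(\log K+5)\sum_\rho\Big\{B+\frac{\cL_{p-1}(K\rho)}{1-4k/M}\Big\}+O(L^{e_p-1}).
\]

The numbers $\log\{1/(K\rho)\}$ form an arithmetic progression in $(-\log K,L)$ with step $\log K$. Use the induction hypothesis for all but a bounded number of windows and \eqref{order} for the rest, and compare the sum with an integral. With $B'=\psi(\theta)$ for closed chains and $B'=B$ otherwise, this gives
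\[
\cL_p(r)\le\frac{1+5/\log K}{1-4k/M}\,\{B'+o(1)\}\frac{L^{e_p}}{e_p!}.
\]
All the estimates are uniform in $\theta$. Finally, let $K$ and $M$ tend to infinity.
\end{proof}

\subsection{From Markov processes to polygons}

Let $\cC$ be a communicating class with $k+1\ge2$ states. Let $S_\cC$ and $\nu_\cC$ be the contributions of the transitions within $\cC$ to \eqref{sens} and to $\nu$.

\begin{lemma}\label{conv}
Suppose that the law of $X(0)$ has support exactly $\cC$, and that $\theta=\Pr(X(\tau)=j)$ lies in $(0,1)$. Then $S_\cC\le\cL_k(r)+kr\nu_\cC$ for every $r>0$, where $\cL_k$ refers to general chains. One may use one-sided chains if $j\in\cC$, and closed chains if $\cC$ cannot be left.
\end{lemma}

\begin{proof}
Let $Z_t=g_{X(t)}(t)$ while $X(t)\in\cC$, and $Z_t=I(X(\tau)=j)$ afterwards. This is a martingale for the filtration that reveals the whole path when $\cC$ is left. For $y\in[0,1]$,
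\[
U_t(y):=E(Z_t-y)_+=\sum_{l\in\cC}\Pr(X(t)=l)\,(g_l(t)-y)_++w_t(1-y),
\]
where $w_t=\Pr(X(t)\notin\cC,X(\tau)=j)$. The right side is a polygon with $\alpha_t=1-\Pr(X(t)\notin\cC,X(\tau)\ne j)$. Every state of $\cC$ has positive probability, so its kinks are exactly the points $g_l(t)$, $l\in\cC$. By Jensen's inequality, the function $(\theta-y)_+$ followed by the polygons along a partition $0=t_0<\cdots<t_n=\tau$ is a chain of the stated type.

Take the partition so fine that each $g_l$ varies by at most $\omega<r$ on each interval. For consecutive partition points $s<t$,
\[
U_t(y)-U_s(y)=E\big[(Z_t-y)_+-(Z_s-y)_+-I(Z_s>y)(Z_t-Z_s)\big].
\]
The integrand is nonnegative, and it equals $|Z_t-y|$ when $y$ is strictly between $Z_s$ and $Z_t$.

Suppose that $X(t)\in\cC$, and that an edge $J$ of $U_t$ with $|J|>r$ lies between $g_{X(s)}(t)$ and $g_{X(t)}(t)$. Then the integral of the integrand over $J$ is at least $(|J|-\omega)^2/2$. After multiplication by $2/|J|$, this is at least $(1-\omega/r)^2|J|$. The edges of length at most $r$ cover a length of at most $kr$. Therefore
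\[
\cL_k(r)\ge\Big(1-\frac\omega r\Big)^2E\sum_iI(X(t_i)\in\cC)\Big(\big|g_{X(t_i)}(t_i)-g_{X(t_{i-1})}(t_i)\big|-kr\Big)_+ .
\]
Each path has finitely many jumps, and the $g_l$ are continuous. As the mesh tends to zero, Fatou's lemma gives $\cL_k(r)\ge S_\cC-kr\nu_\cC$.
\end{proof}

The quantities $S_\cC$, $\nu_\cC$ and $\theta$ are linear in the initial law, and the bounds in Proposition~\ref{geo} are continuous in $\theta$. So the bounds obtained by combining that proposition with Lemma~\ref{conv} hold for every initial law on $\cC$. If $\theta\in\{0,1\}$, then $S_\cC=0$.

\subsection{Extremal processes}

A \emph{transfer} $l\to m$ of size $x$ is a period in which only the permitted transition $l\to m$ is active, with integrated intensity $x$. A \emph{complete} transfer has $x=\infty$. It is the map that sends $l$ to $m$ and fixes the other states.

We build processes from finitely many transfers. Their transition probabilities and expected numbers of transitions are polynomials in quantities of the form $\exp(-xe^{\eps\beta})$. Replacing $\infty$ by a large finite size therefore approximates these values and their derivatives in $\eps$ arbitrarily well, uniformly for $|\eps|\le1$. This holds whether or not the hazard ratio also acts during the complete transfers, so we use complete transfers freely.

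A \emph{ladder} of height $\kappa\ge1$ consists of distinct states $v_0,\ldots,v_{\kappa+1}$, with $v_0\to v_1$ permitted, and compositions $\sigma_1,\ldots,\sigma_\kappa$ of complete transfers such that
\[
\sigma_i(v_0)=v_{i+1},\qquad\sigma_i(v_i)=v_0,\qquad\sigma_i(v_l)=v_l\quad(l>i).
\]
The ladder is \emph{local} if $\sigma_i$ uses only transfers out of $v_0,\ldots,v_i$.

\begin{lemma}\label{ladder}
Let $\cC$ be a set of $\kappa+1\ge2$ states connected by two-way transitions, and let $v\notin\cC$ be a state that can be entered directly from $\cC$. There is a local ladder with $\{v_0,\ldots,v_\kappa\}=\cC$ and $v_{\kappa+1}=v$.
\end{lemma}

\begin{proof}
Let $\mathcal T_\kappa$ be a spanning tree of two-way transitions, and let $u_\kappa\to v$ be permitted, with $u_\kappa\in\cC$. For $i=\kappa,\ldots,1$, choose a leaf $v_i\ne u_i$ of $\mathcal T_i$, call its neighbour $u_{i-1}$, and delete it to obtain $\mathcal T_{i-1}$. Call the last remaining state $v_0$. The map $\sigma_i$ first makes complete transfers along the path in $\mathcal T_{i-1}$ from $v_0$ to $u_i$, and on to $v_{i+1}$. It then makes complete transfers along the path in $\mathcal T_i$ from $v_i$ to $v_0$.
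\end{proof}

\begin{lemma}\label{amp}
Fix a ladder of height $\kappa$ and numbers $z,A>0$, and apply the constant hazard ratio $e^\eps$ to $v_0\to v_1$. For each large integer $L$ there is a sequence of transfers that acts on the states $v_0$ and $v_{\kappa+1}$ like a transfer $v_0\to v_{\kappa+1}$ of size $z_L(\eps)$. Here $z_L(0)<z$, $z_L(0)\to z$, and, uniformly for $|\eps|L^\kappa\le A$,
\begin{equation}\label{ampl}
\log\frac{z_L(\eps)}{z_L(0)}=(-1)^\kappa\,\eps\,\frac{L^\kappa}{\kappa!}\,\{1+O(1/L)\}.
\end{equation}
For these $\eps$ and these two starting states, the expected number of transitions is $O(e^{\kappa L})$. It is $O(L^{\kappa-1}e^L)$ if the ladder is local.
\end{lemma}

\begin{proof}
For integers $x\ge1$ and $0\le i<\kappa$ we define a block $\mathsf B_i(x)$ of transfers. It returns $v_0$ to $v_0$ with some probability $\exp\{-F_i(x,\eps)\}$, and otherwise takes it to $v_{i+1}$. It returns each $v_l$ with $l>i$ to itself.

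Let $\mathsf B_0(x)$ be the transfer $v_0\to v_1$ of baseline size $x$, so that $F_0(x,\eps)=xe^\eps$. Let the round $\mathsf R_i(b)$ be $\mathsf B_{i-1}(b)$ followed by $\sigma_i$. This round takes $v_0$ to $v_{i+1}$ with probability $\exp\{-F_{i-1}(b,\eps)\}$, and otherwise returns it to $v_0$. The block $\mathsf B_i(x)$ consists of stages $b=1,\ldots,x$, in this order, and stage $b$ repeats $\mathsf R_i(b)$ exactly $n_{ib}$ times. With $\varphi(y)=-\log(1-e^{-y})$, we choose
\[
n_{ib}=\big\lceil1/\varphi(F_{i-1}(b,0))\big\rceil,\qquad\text{so that}\qquad
F_i(x,\eps)=\sum_{b=1}^xn_{ib}\,\varphi(F_{i-1}(b,\eps)).
\]
By induction on $i$, each summand at $\eps=0$ lies between $1$ and $1+O(e^{-b})$. Hence $x\le F_i(x,0)\le x+O(1)$ and $n_{ib}=O(e^b)$.

We claim that, for sufficiently small $|\eps|$ and $|\eps|x^{i+1}\le A$,
\begin{equation}\label{Fi}
F_i(x,\eps)-F_i(x,0)=(-1)^i\eps\Big\{\frac{x^{i+1}}{(i+1)!}+O(x^i)\Big\}.
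\end{equation}
This is clear for $i=0$. Assume it for $i-1$, and let $D_b=F_{i-1}(b,\eps)-F_{i-1}(b,0)$ for $b\le x$. Then $D_b=O(|\eps|b^i)$, which is both $O(1/b)$ and $O(|\eps|^{1/(i+1)})$. In particular $|D_b|\le1/2$. Since $(\log\varphi)'(y)=-1+O(e^{-y})$ for $y\ge1/2$, the $b$th summand changes by $-D_b\{1+O(1/b)\}$. Summing over $b$ proves \eqref{Fi}.

The required sequence repeats $\mathsf R_\kappa(L)$ exactly $n$ times, where $n=O(e^L)$ is the largest integer with $n\varphi(F_{\kappa-1}(L,0))<z$. Then $z_L(\eps)=n\varphi(F_{\kappa-1}(L,\eps))$, and \eqref{ampl} follows from \eqref{Fi} and the estimate of $(\log\varphi)'$.

The block $\mathsf B_i(x)$ contains $O(e^{ix})$ transfers, which gives the first bound on the number of transitions. In a local ladder, a subject that has reached $v_{i+1}$ or a higher state of the ladder does not move during $\mathsf B_i(x)$. By \eqref{Fi}, the probability of still being in $v_0$ at the start of stage $b$ is $O(e^{-b})$. A subject therefore takes part in $O(1)$ rounds of each stage on average. By induction, a subject starting $\mathsf B_i(x)$ in $v_0$ makes $O(x^i)$ transitions on average. This gives the second bound.
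\end{proof}

\subsection{Proof of Theorem 1}

For the upper bounds, apply Lemma~\ref{conv} and Proposition~\ref{geo} with $r=1/N$. Under M1, take $\cC=\{1,\ldots,q-1\}$, so that $k=q-2$ and the chains are one-sided. The transition into $q$ adds at most $1$ to \eqref{sens}. Under M2, take $\cC=\mathcal I$, so that $k=q-1$ and the chains are closed. In both cases $kr\nu_\cC\le k$.

For the lower bounds, let $\kappa=q-2$ and
\begin{equation}\label{L}
L=\lfloor\log N-\kappa\log\log N\rfloor .
\end{equation}
Then $L^\kappa/\kappa!\sim\lambda_N$ and $L^{\kappa-1}e^L=o(N)$.

Under M1, take a local ladder with $v_{\kappa+1}=q$. Move the subject from $h$ to $v_0$, run the sequence of Lemma~\ref{amp} with $z=\log(1/\theta)$, and move the survivors to $j$. The resulting probability is $\exp\{-z_L(\eps)\}$. By \eqref{ampl}, its derivative at zero has absolute value $\{1+o(1)\}\lambda_N\theta\log(1/\theta)$. Its value at zero is slightly larger than $\theta$. A final transfer of size $o(1)$ out of $j$ makes it equal to $\theta$, and changes the derivative by a factor $1-o(1)$.

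Under M2, fix a spanning tree of two-way transitions and a neighbour $j'$ of $j$ in it. We first use only these two states. Move the subject to $j'$, and alternate transfers $j'\to j$ of size $xe^\eps$ with transfers $j\to j'$ of size $xe^{-\eps}$. Let the number of repetitions tend to infinity, and then let $x\to0$. The probability of $j$ and its derivative at zero converge to those of $e^\eps/(e^\eps+e^{-\eps})$, and both of these equal $1/2$. If $\theta\le1/2$, finish with a transfer $j\to j'$ of size $e^{-\eps}\log\{1/(2\theta)\}$. The limiting probability is then $\theta$, and the limiting derivative is
\[
\theta\,[1+\log\{1/(2\theta)\}]=\psi(\theta).
\]
For $\theta>1/2$, interchange the two states and the sign of $\eps$. Thus some fixed finite sequence of transfers between $j$ and $j'$ comes as close as we wish to the probability $\theta$ and the derivative $\psi(\theta)$.

Now replace each transfer $u\to u'$ of positive finite size in this sequence as follows. Move the occupants of $u'$ along the tree, away from $u$, to a leaf $v$. Take a local ladder on the other $q-1$ states with $v_{\kappa+1}=v$. Move the occupants of $u$ to $v_0$, and run the sequence of Lemma~\ref{amp} with the required size $z$ and with the sign of $\beta$ that matches the replaced transfer. Then move the occupants of $v_0$ back to $u$, and those of $v$ back to $u'$.

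By \eqref{ampl} and the chain rule, the derivative is multiplied by $\{1+o(1)\}\lambda_N$. The probability changes by $o(1)$, and $\nu=o(N)$. A small final transfer between $j$ and $j'$ makes the probability exactly $\theta$, at an arbitrarily small relative cost in the derivative. \qed

\subsection{Proof of Theorem 2 and Corollary 1}

For necessity, we first arrange that the processes lying between the two members of a pair also make few transitions. Let $\zeta=1/(N\log N)$. In both processes, redirect each transition between living states to $q$ with probability $\zeta$. The new intensities are
\[
(1-\zeta)a_{lm}\quad(m\ne q),\qquad a_{lq}+\zeta\sum_{m\ne l,q}a_{lm}.
\]
This changes each probability by at most $\zeta N=o(1)$, and it keeps all hazard ratios in $[e^{-\eps_N},e^{\eps_N}]$.

Write the new hazard ratios as $\exp(\eps_N\beta_{lm})$, and interpolate by $\exp(u\eps_N\beta_{lm})$, $0\le u\le1$. In each interpolating process, the death intensity from a living state is at least $\zeta e^{-2\eps_N}$ times the total intensity from that state. The expected number of deaths is at most one, so $\nu\le N'=e^{2\eps_N}N\log N$.

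Since $\lambda_{N'}\sim\lambda_N$, the uniform upper bound in Theorem 1 shows that the interpolated probability $\theta(u)$ satisfies
\[
|\theta'(u)|\le c\,\theta(u)\log\{1/\theta(u)\}+o(1),
\]
uniformly in $u$. Let $[x,y]$ be any interval strictly between $\theta_1$ and $\theta_2$. For large $N$ the function $\theta(u)$ crosses it. Dividing by $\theta\log(1/\theta)$, integrating over a crossing and letting $N\to\infty$, we obtain
\[
\log\log(1/x)-\log\log(1/y)\le c .
\]
Letting $[x,y]$ exhaust the interval between $\theta_1$ and $\theta_2$ gives \eqref{surv}.

For sufficiency, the points $(0,0)$ and $(1,1)$ are trivial. Every other point satisfying \eqref{surv} lies in $(0,1)^2$, and we can choose $u\in[-1,1]$ with $(-1)^{q-2}uc=\log(\log\theta_2/\log\theta_1)$. Use the construction for M1 in Section A.4, with $z=\log(1/\theta_1)$ and $L$ as in \eqref{L}. Let the hazard ratio on $v_0\to v_1$ be $\exp(u\eps_N)$. By Lemma~\ref{amp}, both processes have $\nu=o(N)$, and their probabilities converge to $\theta_1$ and $\theta_2$.

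For the corollary, note that the largest value of $|\theta_1-\theta_2|$ subject to \eqref{surv} is $\max_\theta(\theta-\theta^{\exp(c)})=\delta(c)$. The necessity argument applies along subsequences and to any horizons $t_N\le\tau$. By compactness,
\[
\sup_t\big|P^{(1)}_{hj}(0,t)-P^{(2)}_{hj}(0,t)\big|\le\delta(c)+o(1)
\]
uniformly over $(N,\eps_N)$-pairs, which gives the three upper bounds. For the lower bounds, compress an extremal pair into an initial time interval whose length tends to zero, and set all intensities to zero afterwards. \qed

\subsection{Proof of Theorem 3}

There are at most $q-1$ transitions between classes, and each adds at most $1$ to the sum in \eqref{sens}. A class that is not relevant is either never visited or has $g_l\equiv0$ on it. For a relevant class $\cC$ with at least two states, condition on the time and the state of entry, and apply Lemma~\ref{conv} and Proposition~\ref{geo} with $r=1/N$. The resulting bound is affine in the conditional expected number of transitions. Averaging gives $S_\cC\le C(\log N)^{\kappa(\cC)}+q$, and the upper bounds follow.

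For the lower bound, take a relevant class $\cC$ with $\kappa(\cC)=\kappa\ge1$. If $\cC$ can be left, choose a state $v\notin\cC$ that can be entered directly from $\cC$, in such a way that $j$ is accessible from $v$ when $j\notin\cC$. We claim that there is a ladder of height $\kappa$ whose states are those of $\cC$, followed by $v$ when $\cC$ can be left.

If all transitions within $\cC$ are two-way, the claim follows from Lemma~\ref{ladder}. For a closed class, a leaf of a spanning tree plays the role of $v$. Otherwise $\cC$ contains a directed cycle of length at least three.

In that case we use the fact that every transition within $\cC$ can be reversed by complete transfers; compare \citet{EGM}. To see this, let $u_1\to u_2$ lie on a directed cycle of length $n$, and put a token on each state of the cycle. Apply the transfer $u_1\to u_2$, which merges two tokens. Then repeatedly advance the token that is just behind the vacant state. After $n(n-1)$ such moves, every token has gone round once. One move earlier, the merged token is at $u_1$ and all the others are in their original places. The composition up to that point is the map $u_2\to u_1$. We may therefore ignore directions within $\cC$ when constructing the $\sigma_i$.

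Number the states of a directed cycle of length at least three alternately, as in
\[
\cdots\to v_4\to v_2\to v_0\to v_1\to v_3\to\cdots .
\]
As long as $v_{i+1}$ is on the cycle, it is adjacent to $v_{i-1}$, and $\sigma_i$ can be formed as in Lemma~\ref{ladder}. Then add the remaining states of $\cC$, each adjacent to an earlier one, and finally $v$ if it is present. At these later steps the graph on $v_0,\ldots,v_i$ is connected and contains a cycle. In such a graph two tokens can be moved, without meeting, from any ordered pair of distinct positions to any other. Indeed, both can be brought onto the cycle, every ordered pair of positions on the cycle can be reached by moving round it, and all moves are reversible. So the token from $v_0$ can be brought to a state from which $v_{i+1}$ is entered, without meeting the token from $v_i$. Send it to $v_{i+1}$, and return the other token to $v_0$. This defines $\sigma_i$ and proves the claim.

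Move the subject from $h$ to $v_0$, and apply Lemma~\ref{amp} with $z=1$ and $L=\lfloor(\log N)/(2\kappa)\rfloor$. Then $\nu=O(N^{1/2})$. Take a shortest directed path from $\{v_0,v_{\kappa+1}\}$ to $j$, and make complete transfers along it. This brings the occupants of exactly one of these two states to $j$. The resulting probability is $\exp\{-z_L(\eps)\}$ or its complement. By \eqref{ampl}, its derivative at zero is of order $(\log N)^\kappa$. \qed

\subsection{Proof of Theorem 4}

Consider the system
\[
-\frac{d}{dt}g^+_l(t)=\sum_{m\ne l}a_{lm}(t)\max_{|b|\le1}\big\{e^{\eps b}[g^+_m(t)-g^+_l(t)]\big\},\qquad g^+_l(\tau)=I(l=j).
\]
Its right side is Lipschitz in $g^+$ with an integrable constant, so it has a unique absolutely continuous solution. This solution satisfies the backward equation of the Markov process with hazard ratios $\exp\{\eps\,\mathrm{sign}(g^+_m-g^+_l)\}$. Hence $g_h^+(0)$ is the transition probability of that process.

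By condition E, the bounded process $g^+_{\tilde X(t)}(t)$ has nonpositive drift, so it is a supermartingale. Therefore $\Pr(\tilde X(\tau)=j)\le g^+_h(0)$. Replacing the maximum by a minimum gives the lower bound.

Finally, join the baseline to either bounding process by scaling the log hazard ratios from $0$ to their full size. Every process along the way has $\nu\le e^\eps\Lambda$, and hence sensitivity at most $S^*(e^\eps\Lambda)$. Integrating the derivative gives the stated inequality. \qed

\end{document}
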